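# ON THE PROBLEM SOLVED BY INEXACT RESTORATION WHEN SAMPLES ARE REDRAWN UNTIL THEY ARE ACCEPTED

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Inexact Restoration method of Birgin, Krejić, and Martínez requires that a larger sample increase the estimated objective function by at most a vanishing multiple of a parameter $\beta$. This can be enforced by redrawing the sample until it complies. We determine what the method then computes, with projected gradient steps on a compact convex set and a smooth bounded integrand $g$ of positive variance. With the sample sizes proposed by those authors, almost surely every limit point is stationary for a strictly risk-seeking functional, and the number of draws is exponential in the sample size. We also find the order of sample sizes needed to avoid this. Finally, with the proposed sample sizes, short steps, and a large initial sample that grows suitably slowly, the method approximately minimizes $-\beta\log\mathbb E\,e^{-g(x,\xi)/\beta}$ with high probability, provided that $g(x,\xi)$ has no atoms and all stationary points of this function are global minimizers.

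## 1. Introduction

This paper deals with the problem

$$\text{Minimize } f(x)=\mathbb E\,g(x,\xi)\ \text{ subject to } x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is nonempty, compact, and convex. The objective is estimated by averages $f_S(x)=\frac1N\sum_{i=1}^N g(x,\xi^i)$ over samples $S=(\xi^1,\dots,\xi^N)$.

Inexact Restoration (IR) originated in constrained optimization [15] and was adapted to inexact evaluations in [12]. Birgin, Krejić, and Martínez [4] applied it to (1) with unbounded sample sizes. Given an iterate $x$ and a sample $S$ with accuracy parameter $\delta$, their Restoration Phase asks for a more accurate sample $S'$ such that

$$f_{S'}(x)\le f_S(x)+\beta h(\delta). \tag{2}$$

Their theory assumes that such a sample is found in finite time. Their implementation takes $h(\delta)=\delta$ and $N=\lceil1/\delta\rceil$, reduces $\delta$ by a default factor $r=1-10^{-6}$, and monitors (2) without enforcing it. Conditions of this type remain hypotheses in the later works [5, 11]. For finite sums [3], only finitely many sample sizes occur, and (2) holds when $\beta$ is large.

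There is a direct way to meet the hypothesis for any $\beta>0$: draw independent samples until one satisfies (2). The theorems of [4] then apply, so the sample sizes tend to infinity and the projected sample gradients tend to zero. However, the samples have now been selected by a test. We ask *which problem the algorithm solves in this case*.

The answer involves the risk-seeking entropic functionals

$$F_\lambda(x)=-\frac1\lambda\log\mathbb E\,e^{-\lambda g(x,\xi)},\qquad 0<\lambda<\infty,$$

which interpolate between $F_0=f$ and the best-case cost $F_\infty(x)=\operatorname{ess\,inf}g(x,\xi)$. For smooth bounded integrands with positive variance and sample sizes that grow at least geometrically, we prove the following.

- Almost surely, every limit point is stationary for $F_\lambda$, for a random $\lambda\in[0,\infty]$ (Theorem 3.1).
- If $N=\lceil\delta^{-p}\rceil$ with $p\le2$, then $\lambda>0$ *with probability one*, however large $\beta$ and the initial sample are. The number of draws is then exponential in $N$. The transition to correct behavior occurs for $N$ of order $\delta^{-2}\log\log(1/\delta)$ (Theorem 3.2).
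- For $N=\lceil1/\delta\rceil$, short steps, and slow restoration from a large initial sample, with high probability $\lambda$ is close to $1/\beta$ and the limit points are close to minimizers of $F_{1/\beta}$ (Theorem 4.1). Here we also assume that $g(x,\xi)$ has no atoms and that all stationary points of $F_{1/\beta}$ are global minimizers.

Thus $\beta$, which enters the existing theory only through constants, can determine the function being minimized. No theorem of [4] is contradicted. Our results show that the hypotheses of those theorems do not imply stationarity for (1), even with positive probability.

Several known ideas are involved. Unselected samples of growing size give consistent estimates [10], and the classical optimistic bias of sample minimization [14] vanishes as $N\to\infty$. Overvaluation caused by retaining lucky estimates has been studied for evolution strategies [1]. That a sample conditioned on its mean resembles an exponentially tilted one is the Gibbs conditioning principle [7, 8], and our estimates for a single restoration follow the change of measure of [2]. The closest precedent for the value $1/\beta$ is slice sampling [16]. If $x$ and $N$ are frozen and the tolerance $\beta/N$ is replaced by an exponential variable with that mean, redrawing becomes a slice sampler for the tilted law. The functionals $F_\lambda$ are also minimized deliberately in machine learning [13]. We know of no earlier analysis of the coupled process, in which the point, the threshold, and the sample size all evolve.

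Section 2 states the algorithm, Section 3 identifies its limit points, Section 4 treats the schedule implemented in [4], and Section 5 contains final comments.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $P_\Omega$ is the projection onto $\Omega$, and $\|u\|_{C^1}=\max_\Omega|u|+\max_\Omega\|\nabla u\|$. For a law $Q$ of $\xi$, we write $f_Q(y)=\mathbb E_Q\,g(y,\xi)$. The positive constants $C$ and $c$ may change from line to line.

## 2. Inexact Restoration algorithm with redrawing

We take $h(\delta)=\delta$ and leave free the function $\bar N$ that converts accuracies into sample sizes.

**Algorithm 2.1.** The data are $x_0\in\Omega$, $\delta_0,r\in(0,1)$, $\beta,\sigma>0$, and $\alpha\in(0,1/(2\sigma)]$. Put $\delta_k=r^k\delta_0$ and $N_k=\bar N(\delta_k)$. Draw an independent and identically distributed (i.i.d.) sample $S_0$ of size $N_0$. For $k=0,1,\dots$, perform the following steps.

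**Step 1** (Restoration Phase). Put $b_k=f_{S_k}(x_k)+\beta\delta_k$. Draw fresh i.i.d. samples of size $N_{k+1}$ until one of them, called $S_{k+1}$, satisfies

$$f_{S_{k+1}}(x_k)\le b_k. \tag{3}$$

Let $M_k$ be the number of samples drawn.

**Step 2** (Optimization Phase). Put $d_k=P_\Omega(x_k-\sigma\nabla f_{S_{k+1}}(x_k))-x_k$ and $x_{k+1}=x_k+t_kd_k$, where $t_k$ is the largest $t\in\{1,10^{-1},10^{-2},\dots\}$ such that

$$f_{S_{k+1}}(x_k+td_k)\le f_{S_{k+1}}(x_k)-\alpha t\|d_k\|^2 .$$

*Remark.* This is the instance of [4, Algorithm 2.1] in which the Optimization Phase keeps the restored sample. The merit function test then follows from the descent test, so the penalty parameter does not affect the iterates and is omitted. Reductions of the sample are considered in Section 4.2.

## 3. Convergence theory

The following assumptions are in force from now on.

**Assumption H1.** *The function $g$ is measurable in $\xi$. On an open convex set containing $\Omega$, and for all $\xi$, it is differentiable in $x$, $|g|\le B$, $\|\nabla g\|\le G$, and $\nabla g(\cdot,\xi)$ is $L$-Lipschitz.*

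**Assumption H2.** *The variance of $g(x,\xi)$ is positive for every $x\in\Omega$.*

**Assumption H3.** *There are $c_0>0$ and $q>1$ such that $N_j\ge c_0q^{j-k}N_k$ for all $j\ge k$.*

Assumption H3 holds for $\bar N(\delta)=\lceil\delta^{-p}\rceil$ with any $p>0$. We write $\ell=F_\infty$. This function is $G$-Lipschitz. The first lemma shows that restoration terminates and repeats the descent argument of [4].

**Lemma 3.1.** *Almost surely, $b_k>\ell(x_k)$ and $M_k<\infty$ for all $k$, $\sum_k\|d_k\|^2<\infty$, and $b_k$ has a finite limit $b_\infty$. If $\sigma L\le1$, then $t_k=1$ and*

$$f_{S_{k+1}}(x_{k+1})-f_{S_{k+1}}(x_k)\le-\|d_k\|^2/(2\sigma). \tag{4}$$

*Proof.* Almost every $\xi$ satisfies $g(\cdot,\xi)\ge\ell$ on a countable dense subset of $\Omega$, hence on $\Omega$. So $b_k\ge\ell(x_k)+\beta\delta_k$, and each draw satisfies (3) with positive probability.

The projection gives $\nabla f_{S_{k+1}}(x_k)^Td_k\le-\|d_k\|^2/\sigma$. Thus a step $t\le1$ decreases $f_{S_{k+1}}$ by at least $t(1/\sigma-Lt/2)\|d_k\|^2$. This proves (4) and shows that $t_k\ge t_*=\min\{1,1/(10\sigma L)\}$. Consequently,

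$$-B\le b_{k+1}\le b_k-\alpha t_*\|d_k\|^2+\beta\delta_{k+1},$$

and the remaining claims follow from $\sum_k\delta_k<\infty$. □

For $0\le\lambda<\infty$, let $Q_{x,\lambda}$ be the law whose density with respect to the law of $\xi$ is proportional to $e^{-\lambda g(x,\xi)}$. Let $m(x,\lambda)$ and $v(x,\lambda)>0$ be the mean and variance of $g(x,\xi)$ under this law. They are continuous, $\partial_\lambda m=-v$, and $m(x,\cdot)$ decreases from $f(x)$ to $\ell(x)$. Differentiation also gives

$$\nabla F_\lambda(x)=\mathbb E_{Q_{x,\lambda}}\nabla g(x,\xi),\qquad \|f_{Q_{x,\lambda}}-f_{Q_{x,\mu}}\|_{C^1}\le C|\lambda-\mu|. \tag{5}$$

Define the Cramér function

$$I(x,b)=\sup_{0\le\mu<\infty}\mu\,(F_\mu(x)-b),$$

and put $D=\{(x,b):x\in\Omega,\ b>\ell(x)\}$. The expression under the supremum has derivative $m(x,\mu)-b$. Hence, on $D$, it has a unique maximizer $\lambda(x,b)$, determined by $m(x,\lambda(x,b))=\min\{b,f(x)\}$. Integration by parts and Hoeffding's bound $F_\mu\ge f-\mu B^2/2$ give

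$$I(x,b)=\int_0^{\lambda(x,b)}\mu\,v(x,\mu)\,d\mu,\qquad f(x)-b\le B\sqrt{2I(x,b)}. \tag{6}$$

The next lemma describes how $I$ changes when the point and the threshold both move.

**Lemma 3.2.** *For each $\varepsilon>0$, the function $\lambda(\cdot)$ is bounded and Lipschitz on $D_\varepsilon=\{(x,b)\in D:b\ge\ell(x)+\varepsilon\}$. In particular, $I$ is continuous on $D$. If $z=(x,b)$ and $z'=(y,b')$ belong to $D$, $\lambda=\lambda(z)$, $\mu=\lambda(z')$, $Q=Q_{x,\lambda}$, and $Q'=Q_{x,\mu}$, then*

$$I(z')-I(z)\ge\lambda\,[f_Q(y)-f_Q(x)-(b'-b)]-\tfrac12\lambda^2G^2\|y-x\|^2, \tag{7}$$

$$I(z')-I(z)\le\mu\,[f_{Q'}(y)-f_{Q'}(x)-(b'-b)]. \tag{8}$$

*Proof.* By Dini's theorem, $m(\cdot,\mu)\to\ell$ uniformly as $\mu\to\infty$. So $\lambda(\cdot)$ is bounded by some $\bar\lambda$ on $D_\varepsilon$. On $\Omega\times[0,\bar\lambda]$, we have $v\ge c$ and $m$ is Lipschitz. If $z,z'\in D_\varepsilon$ and $\lambda>\mu$, then $m(x,\lambda)=b$ and $m(y,\mu)\le b'$, whence

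$$c(\lambda-\mu)\le m(x,\mu)-m(x,\lambda)\le b'-b+C\|y-x\|.$$

This proves the first claim. By the definition of $I$,

$$\lambda[F_\lambda(y)-F_\lambda(x)-(b'-b)]\le I(z')-I(z)\le\mu[F_\mu(y)-F_\mu(x)-(b'-b)].$$

Moreover, $\lambda[F_\lambda(y)-F_\lambda(x)]=-\log\mathbb E_Q\,e^{-\lambda(g(y,\xi)-g(x,\xi))}$, and likewise for $\mu$ and $Q'$. Hoeffding's lemma gives (7), and Jensen's inequality gives (8). □

We will use a standard consequence of Dudley's entropy bound and the bounded differences inequality (see [19, Section 2.14]). Under H1, an i.i.d. sample $S$ of size $N$ from any law $Q$ satisfies

$$\mathbb P\big(\sqrt N\,\|f_S-f_Q\|_{C^1}>t\big)\le Ce^{-ct^2}\quad\text{for all } t\ge0, \tag{9}$$

with constants independent of $Q$ and $N$. We now show that an accepted sample obeys the same bound around a tilted law. It will matter that no logarithmic factor is lost.

**Lemma 3.3.** *Given $\bar\lambda>0$, there are $C$, $c$, and $N_*$ with the following property. Let $(x,b)\in D$, $\lambda=\lambda(x,b)\le\bar\lambda$, and $N\ge N_*$. Let $\pi$ be the probability that an i.i.d. sample of size $N$ satisfies $f_S(x)\le b$. Let $S$ be conditioned on this event, and put $U=N(b-f_S(x))$. Then (9) holds with $Q=Q_{x,\lambda}$, and, for all $t\ge0$,*

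$$cN^{-1/2}e^{-NI(x,b)}\le\pi\le e^{-NI(x,b)}, \tag{10}$$

$$\mathbb P(U>t)\le Ce^{-\lambda t},\qquad \mathbb P(U\le t)\le C(t+1)(\lambda+N^{-1/2}). \tag{11}$$

*The upper bound in (10) needs no restriction on $\lambda$ or $N$.*

*Proof.* We also write $Q$ for its product measures. Put $w(u)=e^{-\lambda u}\mathbf 1_{\{u\ge0\}}$ and $a=1/(1+\lambda\sqrt N)$. An unconditioned sample has density $e^{-NI(x,b)-\lambda U}$ with respect to $Q$. Therefore $\pi=e^{-NI(x,b)}\mathbb E_Qw(U)$, and the conditioned sample has density $w(U)/\mathbb E_Qw(U)$. We claim that

$$\mathbb E_Qw(U)\ge ca,\qquad \sup_{y\in\mathbb R}\mathbb E_Qw(y+U')\le Ca, \tag{12}$$

where $U'$ is any sum of at least $N/3$ of the terms $b-g(x,\xi^i)$.

The Berry–Esseen theorem applies uniformly on $\Omega\times[0,\bar\lambda]$. If $\lambda=0$, then $\mathbb E_QU\ge0$, so $Q(U\ge0)\ge1/3$ for large $N$, and (12) follows.

If $\lambda>0$, then $\mathbb E_QU=0$, and $Q(0\le U\le u)\ge(c'u-C')/\sqrt N$ for $0\le u\le\sqrt N$. Take $u=\min\{\sqrt N,\,2C'/c'+1/\lambda\}$. For large $N$, this probability is at least $c'a/2$, while $\lambda u$ is bounded. This gives the first inequality. Next, for every $\lambda\in[0,\bar\lambda]$ and every interval $J$,

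$$Q(U'\in J)\le C(|J|+1)/\sqrt N. \tag{13}$$

Summing over consecutive intervals of length $1/\lambda$ gives $\mathbb E_Qw(y+U')\le C/(\lambda\sqrt N)$. Together with $w\le1$, this proves (12), and (10) follows.

Split $S$ into two halves. By (12), the law of each half has a density bounded by a constant with respect to $Q$. Hence (9) holds for each half, and therefore for $S$. Finally,

$$\mathbb P(U>t)\le e^{-\lambda t}\,\frac{\mathbb E_Qw(U-t)}{\mathbb E_Qw(U)},\qquad \mathbb P(U\le t)\le\frac{Q(0\le U\le t)}{\mathbb E_Qw(U)},$$

so (11) follows from (12) and (13). □

For finite $\lambda$, we call $x$ *stationary* for $F_\lambda$ if $P_\Omega(x-p)=x$ with $p=\nabla F_\lambda(x)$. For $\lambda=\infty$, let $\mathcal U$ be the support of the law of $g(\cdot,\xi)$ in the norm $\|\cdot\|_{C^1}$. It is compact by the Arzelà–Ascoli theorem, and $\ell(x)=\min_{u\in\mathcal U}u(x)$. Stationarity then means that $P_\Omega(x-p)=x$ for some $p$ in the convex hull of $\{\nabla u(x):u\in\mathcal U,\ u(x)=\ell(x)\}$.

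Along the algorithm we write

$$z_k=(x_k,b_k),\quad \lambda_k=\lambda(z_k),\quad I_k=I(z_k),\quad Z_k=\|f_{S_{k+1}}-f_{Q_{x_k,\lambda_k}}\|_{C^1},\quad \gamma_k=\sqrt{\frac{\log k}{N_k}}.$$

To a limit point $x^*$ of $\{x_k\}$ we attach $\lambda^*=\lambda(x^*,b_\infty)$ if $b_\infty>\ell(x^*)$, and $\lambda^*=\infty$ if $b_\infty=\ell(x^*)$. Thus $\lambda^*>0$ exactly when the computed values converge to a number smaller than $f(x^*)$.

**Theorem 3.1.** *Almost surely, every limit point $x^*$ is stationary for $F_{\lambda^*}$. If $\lambda^*<\infty$, then $N_{k+1}^{-1}\log M_k\to I(x^*,b_\infty)$ along every subsequence on which $x_k\to x^*$.*

*Proof.* Given the past, $S_{k+1}$ is a conditioned sample as in Lemma 3.3. By the Borel–Cantelli lemma, almost surely, for every integer $\bar\lambda$,

$$Z_k\,\mathbf 1_{\{\lambda_k\le\bar\lambda\}}=O(\gamma_{k+1}). \tag{14}$$

Given the past, $M_k$ is geometric with some parameter $\pi_k$, and $\pi_kM_k$ lies outside $[k^{-2},k^2]$ with probability at most $2k^{-2}$. So, almost surely,

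$$\log M_k=-\log\pi_k+O(\log k). \tag{15}$$

Let $x_k\to x^*$ along a subsequence. If $\lambda^*<\infty$, then $\lambda_k\to\lambda^*$ along it, and (5) and (14) give $\nabla f_{S_{k+1}}(x_k)\to\nabla F_{\lambda^*}(x^*)$. Stationarity follows from $d_k\to0$. The claim on $M_k$ follows from (10), (15), and H3.

If $\lambda^*=\infty$, pass to a further subsequence on which the empirical measures of $S_{k+1}$ on $\mathcal U$ converge weakly to some $\nu$. By (3), $\int u(x^*)\,d\nu\le b_\infty=\ell(x^*)$. Thus $\nu$ is carried by $\{u:u(x^*)=\ell(x^*)\}$. The sample gradients converge to $\int\nabla u(x^*)\,d\nu$, and $d_k\to0$ again gives stationarity. □

We now decide whether $\lambda^*$ vanishes. By (7), the Optimization Phase essentially reduces $I$ by a relative amount that is quadratic in the step, and such losses are summable. A sufficiently lucky sample therefore leaves a permanent trace.

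**Theorem 3.2.** *There are constants $\kappa_1,\kappa_2>0$, depending only on problem (1), such that the following hold.*

(a) *If $\limsup_k\beta^2\delta_k^2N_k/\log k<\kappa_1(1-r)^2$, then, almost surely, every limit point has $\lambda^*>0$ and $\liminf_kN_{k+1}^{-1}\log M_k>0$.*

(b) *If $\varepsilon\in(0,1)$ and $\beta^2\delta_k^2N_k\ge\kappa_2\log((k+2)/\varepsilon)$ for all $k$, then, with probability at least $1-\varepsilon$, $M_k=1$ for all $k$ and every limit point has $\lambda^*=0$.*

*Proof.* (a) By (10), (15), and the continuity of $I$, it suffices to show that $\liminf_kI_k>0$ almost surely. Put

$$R_k=\sqrt{2I_k},\qquad s_k=\|x_{k+1}-x_k\|,\qquad v_0=\min_{\Omega\times[0,1]}v .$$

By (6), $R_k\ge\sqrt{v_0}\min\{\lambda_k,1\}$. We argue on a path on which Lemma 3.1 and (14) hold. In particular, $\sum_ks_k^2<\infty$.

By (3), $b_{k+1}-b_k\le f_{S_{k+1}}(x_{k+1})-f_{S_{k+1}}(x_k)+\beta\delta_{k+1}$. So (7) gives

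$$I_{k+1}\ge I_k-\lambda_k(Z_ks_k+\beta\delta_{k+1})-\tfrac12\lambda_k^2G^2s_k^2 .$$

If $\lambda_k\le1$, this implies $R_{k+1}^2\ge R_k(R_k-a_k)$, and hence $R_{k+1}\ge R_k-a_k$, where

$$a_k=C_1(R_ks_k^2+Z_ks_k+\beta\delta_{k+1}),\qquad C_1=\max\{2/\sqrt{v_0},\,G^2/v_0\}.$$

If $\lambda_k>1$, then $f(x_k)-b_k\ge v_0$. For large $k$ it follows that $f(x_{k+1})-b_{k+1}\ge v_0/2$, so $R_{k+1}\ge v_0/(2B)$ by (6).

Let $\tilde R_k=\min\{R_k,v_0/(2B)\}$. In both cases, by (14) and $s_k\to0$, we have for large $k$ that

$$\tilde R_{k+1}\ge(1-C_1s_k^2)\tilde R_k-C_1\beta\delta_{k+1}-o(\gamma_{k+1}).$$

Assumption H3 gives $\sum_{j>k}\gamma_j=O(\gamma_{k+1})$. Iterating, we obtain, for large $k$,

$$\inf_{j\ge k}\tilde R_j\ge\frac12\tilde R_k-\frac{C_1\beta\delta_{k+1}}{1-r}-o(\gamma_{k+1}).$$

Suppose that $\liminf_jI_j=0$. Then the left-hand side vanishes, so

$$R_k\le\frac{2C_1\beta\delta_{k+1}}{1-r}+o(\gamma_{k+1})=O(\gamma_{k+1}).$$

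Hence $\lambda_k=O(\gamma_{k+1})$, and (5) and (14) give $\|f_{S_{k+1}}-f\|_{C^1}=O(\gamma_{k+1})$. Using $s_k\to0$ and (6), we get

$$\begin{aligned}f(x_k)-f_{S_{k+1}}(x_k)&=f(x_{k+1})-b_{k+1}+\beta\delta_{k+1}+o(\gamma_{k+1})\\&\le\frac{(2BC_1+1)\beta\delta_{k+1}}{1-r}+o(\gamma_{k+1}).\end{aligned}$$

With $\kappa_1=v_0/(2BC_1+1)^2$, it follows that

$$f_{S_{k+1}}(x_k)\le f(x_k)-\sqrt{v_0}\,\gamma_{k+1} \tag{16}$$

holds for only finitely many $k$.

On the other hand, conditioning on (3) can only increase the probability of (16). By the Berry–Esseen theorem, its probability given the past is at least

$$\Phi\big(-\sqrt{\log(k+1)}\big)-CN_{k+1}^{-1/2},$$

where $\Phi$ is the standard normal distribution function. These numbers have infinite sum. By the conditional Borel–Cantelli lemma, (16) almost surely holds infinitely often. Therefore $\liminf_jI_j=0$ has probability zero.

(b) Let $S_0'=S_0$, and let $S'_{k+1}$ be the first sample drawn at iteration $k$. By (9), the inequalities $\|f_{S'_k}-f\|_{C^1}\le\beta\delta_k/2$ hold for all $k$, except with probability at most $C\sum_k(\varepsilon/(k+2))^{c\kappa_2/4}$. This is at most $\varepsilon$ if $\kappa_2$ is large. When the inequalities hold, every first draw satisfies (3), by induction, and $b_k-f(x_k)\to0$. □

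**Corollary 3.1.** *Let $\bar N(\delta)=\lceil\delta^{-p}\rceil$. If $0<p\le2$, the conclusion of Theorem 3.2(a) holds for every choice of the parameters. If $p>2$, the probability that all limit points are stationary for (1) tends to one as $\delta_0\to0$, with the other parameters fixed.*

*Proof.* The quantity $\delta_k^2N_k$ is bounded in the first case. In the second it is at least $\delta_0^{2-p}r^{-(p-2)k}$. □

## 4. The implemented schedule and an example

In this section $\bar N(\delta)=\lceil1/\delta\rceil$, as in [4, Section 4.1].

### 4.1. Slow restoration

Write $F=F_{1/\beta}$ and $F^*=\min_\Omega F$. In this subsection we add two assumptions.

**Assumption H4.** *For every $x\in\Omega$, the law of $g(x,\xi)$ has no atoms.*

**Assumption H5.** *Every stationary point of $F$ is a global minimizer on $\Omega$.*

The value $1/\beta$ comes from a balance. Each iteration raises the threshold by about $\beta/N$, while the accepted sample falls below the threshold by about $1/(\lambda N)$. The next lemma makes the second statement precise. It is a uniform version of the local limit argument of [2, 17].

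**Lemma 4.1.** *In the setting of Lemma 3.3, let $N\to\infty$ and $(x,b)\to(x_*,b_*)\in D$, and put $\lambda_*=\lambda(x_*,b_*)$. Then $\mathbb P(U>t)\to e^{-\lambda_*t}$ for every $t\ge0$.*

*Proof.* If $\lambda_*=0$, use (11). Otherwise, let $\varphi_N$ be the characteristic function of $b-g(x,\xi)$ under $Q$. This variable is centered for large $N$. The functions $\varphi_N$ converge locally uniformly to a characteristic function whose modulus is less than one away from the origin, by H4. Near the origin, $|\varphi_N(s)|\le e^{-cs^2}$. Also, $\varphi_N(s/\sqrt N)^N\to e^{-v_*s^2/2}$, where $v_*=v(x_*,\lambda_*)$.

Let $\chi$ be continuous and integrable, with compactly supported Fourier transform. Dominated convergence gives

$$\sqrt N\,\mathbb E_Q\chi(U)=\frac{\sqrt N}{2\pi}\int\hat\chi(s)\varphi_N(s)^N\,ds\longrightarrow\frac1{\sqrt{2\pi v_*}}\int\chi .$$

The indicator of a bounded interval $J$ lies between two such functions with arbitrarily close integrals [18]. Hence $\sqrt N\,Q(U\in J)\to|J|/\sqrt{2\pi v_*}$. Using (13) to control the tail, we get

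$$\sqrt N\,\mathbb E_Q\big[e^{-\lambda U}\mathbf 1_{\{U>t\}}\big]\longrightarrow\frac{e^{-\lambda_*t}}{\lambda_*\sqrt{2\pi v_*}} .$$

The same limit with $t=0$ holds for $\sqrt N\,\mathbb E_Qw(U)$. Taking the quotient proves the lemma. □

Both phases of the algorithm will be controlled by one merit function,

$$V(x,b)=b+\beta I(x,b)-F^* .$$

Taking $\mu=1/\beta$ in the definition of $I$ gives $V(x,b)\ge F(x)-F^*$, with equality exactly when $\lambda(x,b)=1/\beta$. Thus $V\ge0$, and

$$V(x,b)=0\iff F(x)=F^*\ \text{ and }\ \lambda(x,b)=1/\beta. \tag{17}$$

The function $V$ is lower semicontinuous on $\Omega\times\mathbb R$. By H4, $I(x,b)=\infty$ for $b\le\ell(x)$. Therefore the sublevel sets of $V$ are compact subsets of $D$. Put

$$A=2B+2,\qquad V_k=\min\{V(z_k),A+1\},\qquad X_k=N_{k+1}(V_{k+1}-V_k),$$

and let $\mathbb E_k$ denote expectation given the history before the draws of iteration $k$.

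**Lemma 4.2.** *Let $\eta\in(0,1/3)$. There are $\sigma_0,\vartheta_0,\omega,C>0$ and, for each $\sigma\le\sigma_0$, an integer $N_*$, all independent of $\delta_0$ and $r$, such that, if $N_0\ge N_*$, then*

$$\mathbb E_ke^{\vartheta_0X_k}\le C\quad\text{when } V_k\le A, \tag{18}$$

$$\mathbb E_ke^{\vartheta X_k}\le e^{-\vartheta\omega/2}\quad\text{when }\eta\le V_k\le A\text{ and }0\le\vartheta\le\vartheta_0. \tag{19}$$

*Proof.* Assume that $V_k\le A$. Write $N=N_{k+1}$, $S=S_{k+1}$, $Z=Z_k$, $d=d_k$, and $\beta_N=\beta N\delta_{k+1}$, so that $\beta_N\to\beta$ as $N\to\infty$. We pass from $z_k$ to $z_{k+1}$ through

$$z'=\big(x_k,\ f_S(x_k)+\beta_N/N\big)=\big(x_k,\ b_k+(\beta_N-U)/N\big).$$

Choose $\varepsilon_0$ with $\{V\le A\}\subset D_{3\varepsilon_0}$. The point $\hat z=(x_k,\min\{b_k,f(x_k)\})$ belongs to $\{V\le A\}$, satisfies $\lambda(\hat z)=\lambda_k$, and lies within $Z+\beta_N/N$ of $z'$. Consider the event $\mathcal A=\{Z\le\varepsilon_1\}$, where $\varepsilon_1\le\varepsilon_0$ is fixed below. Since $\|d\|\le\sigma G$, both $z'$ and $z_{k+1}$ belong to $D_{\varepsilon_0}$ on $\mathcal A$ when $\sigma$ is small. On this event, Lemma 3.2 gives

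$$|\lambda(z')-\lambda_k|\le C(Z+1/N),\qquad|\lambda_{k+1}-\lambda_k|\le C(Z+1/N+\|d\|). \tag{20}$$

Fix $\varepsilon_1$ so that the first difference is at most $1/(4\beta)$ on $\mathcal A$ for large $N$. By Lemma 3.3, $\mathcal A$ fails with probability at most $Ce^{-cN}$. None of these constants depends on $\sigma$.

*Optimization Phase.* By (8), (5), and (20), on $\mathcal A$,

$$I(z_{k+1})-I(z')\le C(Z+1/N+\|d\|)\,\|d\|.$$

Combining this with (4) and Young's inequality, we get, for small $\sigma$,

$$V(z_{k+1})-V(z')\le-\frac{\|d\|^2}{4\sigma}+C\sigma(Z+1/N)^2 .$$

For $z=(x,b)\in D$, let $\rho(z)=\|P_\Omega(x-\nabla F_{\lambda(z)}(x))-x\|$. The quotient $\|P_\Omega(x-\sigma p)-x\|/\sigma$ is nonincreasing in $\sigma$ [6]. Hence $\rho(z_k)\le\|d\|/\sigma+Z$ for $\sigma\le1$. If $N\sigma\ge8$, it follows that, on $\mathcal A$,

$$N\,[V(z_{k+1})-V(z')]\le-\rho(z_k)^2+C\sigma(NZ^2+1). \tag{21}$$

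*Restoration Phase.* By (7) and (8) with $y=x$, there is $\tilde\lambda$ between $\lambda_k$ and $\lambda(z')$ such that

$$N\,[V(z')-V(z_k)]=(1-\beta\tilde\lambda)(\beta_N-U). \tag{22}$$

Let $Y$ equal the quantity (22) minus $\rho(z_k)^2$ on $\mathcal A$, and let $Y=(A+1)N$ outside $\mathcal A$. The conditional law of $Y$ does not depend on $\sigma$. By (21),

$$X_k\le Y+C\sigma(NZ^2+1). \tag{23}$$

The upper tail of $Y$ decays exponentially, uniformly in $z_k$ and in large $N$. Indeed, if $\lambda_k\le1/(4\beta)$, then $0\le1-\beta\tilde\lambda\le1$ on $\mathcal A$, so $Y\le\beta_N$ there. Otherwise $Y\le C(1+U)$ on $\mathcal A$, and (11) applies. The value $(A+1)N$ outside $\mathcal A$ has probability at most $Ce^{-cN}$. By Lemma 3.3, $NZ^2$ also has a uniformly exponential tail. This proves (18).

*The drift.* Let $N\to\infty$ and let the state tend to a point $z$ of the compact set $K=\{\eta\le V\le A\}$. Write $\lambda=\lambda(z)$. By (20) and Lemma 4.1, $Y$ converges in law to

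$$Y_z=(1-\beta\lambda)(\beta-\zeta/\lambda)-\rho(z)^2,$$

where $\zeta$ is a standard exponential variable and $Y_z=-\infty$ if $\lambda=0$. Its mean is

$$\mathbb EY_z=-\frac{(1-\beta\lambda)^2}{\lambda}-\rho(z)^2 .$$

This is a continuous function of $z$ with values in $[-\infty,0]$. By H5 and (17), it vanishes only where $V=0$. Hence it is at most $-4\omega$ on $K$, for some $\omega>0$.

The continuous functions $z\mapsto\mathbb E\max\{Y_z,-T\}$ decrease to $\mathbb EY_z$ as $T\to\infty$. By compactness, one of them is below $-3\omega$ throughout $K$. For this $T$, uniform integrability and compactness give $\mathbb E_k\max\{Y,-T\}\le-2\omega$ for all $z_k\in K$ and all large $N$.

Since $\mathbb E_k(NZ^2)\le C$, we can choose $\sigma_0$ so that

$$\bar X=\max\{Y,-T\}+C\sigma(NZ^2+1)$$

has conditional mean at most $-\omega$. This variable is bounded below, has a uniformly exponential upper tail, and dominates $X_k$ by (23). Therefore $\mathbb E_ke^{\vartheta X_k}\le1-\vartheta\omega+C\vartheta^2$ for small $\vartheta$, which gives (19). □

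We can now identify the problem that is solved. The proof is a drift argument in the manner of [9].

**Theorem 4.1.** *Let $\bar N(\delta)=\lceil1/\delta\rceil$, fix $\beta$ and $x_0$, and suppose that H1, H4, and H5 hold. For every $\varepsilon>0$ there is $\sigma_0>0$ with the following property. Fix $\sigma\le\sigma_0$, and let $\delta_0\to0$ and $r\to1$ in such a way that*

$$N_0(1-r)\to0\qquad\text{and}\qquad\frac1{N_0}\log\frac1{1-r}\to0. \tag{24}$$

*Then, with probability tending to one, every limit point of Algorithm 2.1 has $|\lambda^*-1/\beta|\le\varepsilon$ and lies within distance $\varepsilon$ of a solution of*

$$\text{Minimize } -\beta\log\mathbb E\,e^{-g(x,\xi)/\beta}\ \text{ subject to } x\in\Omega .$$

*Proof.* By (17) and compactness, there is $\eta\in(0,1/3)$ such that both conclusions follow from $V(x^*,b_\infty)\le3\eta$. Take the constants of Lemma 4.2. By lower semicontinuity, it suffices to show that, with probability tending to one, $V_k\le3\eta$ for all large $k$.

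Suppose that $V_j\in[\eta,A]$, and let $\tau_j\le\infty$ be the first later index at which $V_k\notin[\eta,A]$. Apply (19) with $\vartheta=\vartheta_0N_j/N_{k+1}$. It shows that

$$\exp\Big\{\vartheta_0N_j\Big(V_k-V_j+\frac\omega2\sum_{i=j+1}^k\frac1{N_i}\Big)\Big\},\qquad k\ge j,$$

stopped at $\tau_j$, is a supermartingale. By the maximal inequality, except with probability $e^{-\vartheta_0\eta N_j}$,

$$V_k+\frac\omega2\sum_{i=j+1}^k\frac1{N_i}\le V_j+\eta\quad\text{for all finite }k\in[j,\tau_j]. \tag{25}$$

Similarly, if $V_j\le A$, then (18) shows that, except with probability $Ce^{-\vartheta_0\eta N_j}$,

$$V_{j+1}\le V_j+\eta. \tag{26}$$

Since $N_j\ge(1+j(1-r))/\delta_0$, the sum over $j$ of all these exceptional probabilities is at most

$$Ce^{-c/\delta_0}\Big(1+\frac{\delta_0}{1-r}\Big).$$

This tends to zero by the second condition in (24). Moreover, $b_0\to f(x_0)$ in probability and $V(x_0,f(x_0))\le2B$. So $V_0\le A-1$ with probability tending to one.

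Assume that $V_0\le A-1$ and that no exceptional event occurs. By the first condition in (24),

$$\sum_{i\ge1}\frac1{N_i}\ge\frac{r\delta_0}{2(1-r)}\to\infty .$$

If $V_0\ge\eta$, then (25) with $j=0$ shows that $V_k$ can neither leave $[\eta,A]$ upwards nor stay in it forever. So $V_k<\eta$ for some $k$. From then on, every return to $[\eta,A]$ starts below $2\eta$, by (26), and stays below $3\eta$, by (25). □

Condition (24) holds, for example, if $1-r=N_0^{-a}$ with $a>1$. The values $N_0=100$ and $r=1-10^{-6}$ of [4] correspond to $a=3$.

### 4.2. Reductions of the sample

The implementation in [4] has two further features. It tries to return to $\delta=0.01$ in every Optimization Phase, and it may use a smaller factor $r$ while the sample size is below a fixed bound. Suppose that its Restoration Phase is performed by redrawing, and that H1 and H2 hold.

By [4, Theorem 3.1], $\sum_k\delta_k<\infty$, so both features affect only finitely many iterations. Afterwards the run coincides with Algorithm 2.1 started from the current state. The proofs of Theorems 3.1 and 3.2(a) use nothing about the initial state except that it belongs to $D$. Taking a countable union over the restart index, we conclude that both results hold for this variant. We do not claim the same for Theorem 4.1.

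### 4.3. An example

A positive $\lambda^*$ always means a wrong limiting value. The limit point itself may still be correct, for instance when the noise is additive and independent of $x$. In the following strongly convex problem it is not.

Let $\Omega=[1/4,1]$ and $g(x,\xi)=x^2/2-x\xi$, with $\xi$ uniform on $[0,1]$. Assumptions H1, H2, and H4 hold, and the solution of (1) is $x=1/2$. For $0<\lambda<\infty$,

$$F_\lambda'(x)=x-\psi(\lambda x),\qquad\psi(s)=\frac1{1-e^{-s}}-\frac1s>\frac12,$$

and $F_\infty'(x)=x-1$. So no $F_\lambda$ with $\lambda>0$ has a stationary point in $[1/4,1/2]$. By Theorem 3.1 and Corollary 3.1, for every choice of the parameters, *all limit points are strictly larger than the solution with probability one*. This happens although $N_k\to\infty$ and the projected sample gradients tend to zero.

Since a random variable in $[0,1]$ has variance at most $1/4$, we have $F_\lambda''\ge1-\lambda/4$. Thus H5 holds for $\beta\ge1/4$. For $\beta=1/4$, Theorem 4.1 places the limit points near the root $x\approx0.71$ of $x=\psi(4x)$. By Theorem 3.1, $N_{k+1}^{-1}\log M_k$ is then eventually close to $0.28$.

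## 5. Concluding remarks

When the restoration inequality is enforced by redrawing, it changes the distribution that the algorithm sees. Under H1 and H2, the change persists with probability one if the tolerance is of order $1/N$, or even $1/\sqrt N$. A sufficiently large tolerance of order $\sqrt{\log\log N/N}$ prevents it with high probability. The effect can be detected from the run: by Theorem 3.1, the exponential growth rate of the number of draws is $I(x^*,b_\infty)$ whenever $\lambda^*$ is finite, and this vanishes only when $\lambda^*=0$.

Some questions remain open. The constants in Theorem 3.2 do not match. Theorem 4.1 requires H5 and short steps. For a step parameter $\sigma$ that is not small, the decrease obtained by fitting each new sample can be of order $1/N$, like the tolerance. We expect it to shift $\lambda^*$ away from $1/\beta$, but we have not determined this shift.
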